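\documentclass[aps,prx,reprint,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Identifying a generic, well-connected Maximum Caliber network with equal-time couplings from one autocorrelation function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much of a network is encoded in the autocorrelation of a single signal. We consider continuous-time Maximum Caliber models of binary nodes, constrained by their means, switching frequencies and equal-time pair correlations. Suppose that every node has at least eight neighbors. We prove that, for almost every choice of parameters, the relaxation rates determine the wiring and all of the parameters, up to the naming of nodes and states, among such networks with no more links. If the network is connected, all of these rates appear in the autocorrelation of any one node, and in that of the population average. The same proof shows that generic transverse-field Ising Hamiltonians on these graphs are distinguished by their spectra. The results concern exact data and do not give an efficient algorithm.
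\end{abstract}

\maketitle

\section*{Learning a whole network from one of its signals}

Suppose you can record only one signal from a network. It might be the state of one neuron, or the summed activity of many. You compute its autocorrelation and discard everything else. Can you still tell how many nodes there are, which pairs are linked, and how strongly?

The question is prompted by the work of Weistuch, Agozzino, Mujica-Parodi and Dill \cite{WAMD}, who infer networks using the principle of Maximum Caliber (Max Cal) \cite{PGLD}. Their Uncoupled approximation keeps only the mean and autocorrelation of each node, and folds the rest of the network into effective single-node parameters. To estimate the links, they turn to cross-correlations. For Gaussian networks that second step cannot be avoided, because a rotation of the unobserved coordinates changes the wiring and leaves the recorded signal alone. But a network of $N$ binary nodes has $2^N-1$ relaxation rates and only about $N^2/2$ parameters. There is room in one autocorrelation for the whole network.

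Counting does not settle the matter, since different spin systems can have the same spectrum \cite{KW}. Existing methods also use richer data. Likelihood and mean-field methods fit hidden nodes to the trajectories of many visible ones \cite{DR,TH,HJP}. Gaitonde, Moitra and Mossel recover the links among observed nodes from short bursts of events \cite{GMM1,GMM2}. Takens' theorem uses the full time series of one observable, and reconstructs a deterministic system up to a change of coordinates \cite{Takens}. For quantum spins, a controllable probe identifies certain chains \cite{BMN,SC} and generic translation- and rotation-invariant lattice models \cite{CCH}.

The closest work is that of Cotler, Penington and Ranard \cite{CPR}, who argued that a generic local Hamiltonian is determined by its spectrum. Their theorems are conditional on the existence of one suitable example of the given size, and they supplied numerical evidence in small systems.

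Here we prove such a statement, with no numerical input, for pairwise Max Cal networks with equal-time couplings on graphs of minimum degree at least eight. We proceed in two steps. First, the relaxation rates distinguish generic networks in this class. Second, if the network is connected, one signal carries all of its rates. We know of no earlier proof of global uniqueness from the spectrum for interacting spins on unknown graphs of unbounded size.

\section*{The problem}

Each node $i=1,\dots,N$ has a signal $v_i(t)=\pm1$, and the nodes switch one at a time. Let $G$ be a simple graph on the nodes. We constrain the time averages of each $v_i$, of $v_iv_j$ for each link $ij$, and of the number of switches of each node. Relative to independent switching at unit rate, Max Cal gives a trajectory $\Gamma$ the weight
\begin{align}
P_\Gamma&\propto\prod_i\gamma_i^{\,n_i}\exp\int_0^TE(\mathbf v(t))\,dt,\label{eq:path}\\
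E(x)&=\sum_ih_ix_i+\sum_{ij\in G}K_{ij}x_ix_j .\nonumber
\end{align}
Here $n_i$ counts the switches of node $i$, and $\ln\gamma_i$, $h_i$ and $K_{ij}$ are the Lagrange multipliers. This is the limit $\delta t\to0$ of the distribution in Ref.~\cite{WAMD} with fields $h_i\delta t$, equal-time couplings $K_{ij}\delta t$, and a coupling $-\frac12\ln(\gamma_i\delta t)$ between successive states of node $i$.

A \textit{network} is a graph $G$ together with real numbers $\gamma_i>0$, $h_i$ and $K_{ij}$ ($ij\in G$). Summing Eq.~\ref{eq:path} over trajectories with given endpoints yields, up to a constant, $e^{TW}$, where
\begin{equation}
W=\sum_i\gamma_iX_i+\sum_ih_iZ_i+\sum_{ij\in G}K_{ij}Z_iZ_j .\label{eq:W}
\end{equation}
This symmetric matrix acts on functions on the cube $\{\pm1\}^N$. The operator $X_i$ flips $x_i$, and $Z_i$ multiplies by $x_i$.

Let $\lambda_0>\lambda_1\ge\dots$ be the eigenvalues of $W$, with orthonormal eigenvectors $\psi_a$ and $\psi_0>0$. Far from both ends of a long trajectory, $\mathbf v(t)$ is the stationary Markov chain with generator $\psi_0^{-1}(W-\lambda_0)\psi_0$ and distribution $\psi_0^2$ \cite{CT}. Its \textit{relaxation rates} are the numbers $\lambda_0-\lambda_a$, $a\ge1$. Since $\tr W=0$, they determine the spectrum of $W$. A signal $s(t)=\sum_ic_iv_i(t)$ has the autocorrelation, with the mean removed,
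\begin{equation}
C(\tau)=\sum_{a\ge1}\langle\psi_0,S\psi_a\rangle^2e^{-(\lambda_0-\lambda_a)|\tau|},\label{eq:C}
\end{equation}
where $S=\sum_ic_iZ_i$. The same formula holds for any real function of the state, with $S$ the corresponding diagonal matrix.

Two changes leave the rates untouched. We can relabel the nodes. We can also exchange the two states of node $i$, which reverses the signs of $h_i$ and of every $K_{ij}$. A network obtained by such changes is a \textit{copy}.

We call a network \textit{generic} if its parameters are algebraically independent over $\mathbb Q$. For each graph, this excludes only a set of parameters of measure zero. It places no bound on the strength of the couplings.

\section*{The relaxation rates determine the network}

\begin{theorem}\label{thm:rates}
Let two networks have minimum degree at least eight and the same relaxation rates, counted with multiplicity. If the first is generic and the second has no more links than the first, then the second is a copy of the first.
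\end{theorem}

In particular, two generic networks of minimum degree at least eight with the same rates are copies, whatever their graphs. Eq.~\ref{eq:W} is also the general transverse-field Ising Hamiltonian with longitudinal fields, so the theorem proves the uniqueness proposed in Ref.~\cite{CPR} within this class.

The proof is in Methods~A, and its idea is as follows. Call node $i$ \textit{frozen} if $\gamma_i=0$. If every node is frozen, the eigenvalues are simply the numbers $E(x)$. Now suppose a generic network had a twin with the same spectrum. We freeze its nodes one after another, and deform the twin so that the spectra stay equal.

Two things could stop the twin from following. It could reach a point where the spectrum fails to detect some change of its parameters. We show that such points have codimension at least two, so we can steer around them. Or one of its nodes could freeze too early. But a frozen node leaves a mark on the spectrum: varying its field moves every eigenvalue with velocity exactly $\pm1$. We show that, outside codimension two, nothing else leaves this mark. So the two networks freeze in step, and at the end they can be compared directly.

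The use of algebraically independent parameters, and the removal of sets of codimension two, follow the theory of generic rigidity \cite{Connelly,GHT,GTT}. The derivative of the spectrum was used for local uniqueness in Ref.~\cite{CPR}.

\section*{One signal carries all of the rates}

\begin{theorem}\label{thm:signal}
Take a generic connected network on $N$ nodes, and a signal $s=\sum_ic_iv_i$ with rational weights, not all zero.

(a) The $2^N-1$ relaxation rates are distinct, and each has a positive amplitude in Eq.~\ref{eq:C}.

(b) Suppose also that the minimum degree is at least eight, and fix $\delta>0$. Let a second network have minimum degree at least eight, no more nodes and no more links. If some real function of its state has autocorrelation $C(\tau)$ at $\tau=\delta,2\delta,\dots,2^{N+1}\delta$, then it is a copy of the first.
\end{theorem}

The proof is in Methods~B. Taking $s=v_1$ shows that, for these networks, the data which the Uncoupled approximation keeps for a single node already fix every coupling. This includes couplings between nodes far from the one recorded. The sampling interval $\delta$ need not be small, and the weights $c_i$ need not be known.

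\section*{Recovering a network of neurons from its synchrony}

Consider $N\ge9$ neurons coupled all-to-all as in Eq.~\ref{eq:path}, with parameters drawn from any distribution that has a density. Record only the average activity, or synchrony, $s(t)=\sum_iv_i(t)/N$. Ref.~\cite{WAMD} uses this observable to test a network after it has been inferred.

Here, with probability one, the autocorrelation of the synchrony determines the network among \textit{all} networks of the form of Eq.~\ref{eq:path} with at most $N$ nodes. Indeed, a network with fewer nodes has too few rates, by Theorem~\ref{thm:signal}(a). Any network with $N$ nodes can be regarded as one on the complete graph, with some couplings equal to zero, so Theorem~\ref{thm:signal}(b) applies to it.

\section*{When one signal is enough}

Theorem~\ref{thm:rates} needs some hypotheses. A connected network of three nodes has at least eight parameters and only seven rates. There are also exceptions of every size. For a chain with a field only at its first node, $W$ is a combination of $Z_1,X_1,Z_1Z_2,X_2,\dots,X_N$. Reversing the list of coefficients preserves the spectrum, by Kramers--Wannier duality \cite{KW}. The number eight, however, comes from a dimension count in Appendix~\ref{app:slow}, and we do not claim that it is optimal.

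For an incomplete graph, the theorems identify the true network as the unique sparsest explanation of minimum degree at least eight. They do not exclude a finely tuned explanation with more links, or one with nodes of lower degree.

Our networks are reversible and run in continuous time. The lagged couplings also allowed in Ref.~\cite{WAMD} are not covered. Finally, separating $2^N-1$ exponentials is badly conditioned, and we give no bound on the length of recording required. In practice, cross-correlations remain valuable for that reason.

\section*{Conclusions}

For generic connected Max Cal networks with equal-time couplings and minimum degree at least eight, one exact autocorrelation function distinguishes each network from all the others that are not its copies. It fixes the number of nodes, the wiring and the Lagrange multipliers. Within this class, reducing the data to a single node loses no information about the network, although it may make that information very hard to extract.

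\section*{Methods}

We use the following standard facts \cite{Mumford,BCR}. A set defined over $\mathbb C$ by polynomial equations, negations and quantifiers is constructible. Its Zariski and Euclidean closures agree, and it contains a dense Zariski-open subset of its closure. Imposing $k$ equations on an irreducible complex variety lowers its dimension by at most $k$, if a solution remains. The real points of a complex variety have dimension at most its complex dimension. A semialgebraic map cannot raise dimension, and preserves it if its fibers are finite.

\subsection{Proof of Theorem \ref{thm:rates}}

All graphs here and in the appendices have minimum degree at least eight.

\textit{The spectral map.} Put $g_i=\gamma_i^2$, $p=(h,K)$ and $\theta=(g,p)$, and let $n$ be the number of coordinates of $\theta$. Conjugation by $Z_i$ reverses the sign of $\gamma_i$. So the coefficients of $\det(\lambda-W)$ are integer polynomials in $\theta$, and define a map
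\[
F:\mathbb C^n\to\mathbb C^{2^N}.
\]
Call $\theta$ \textit{regular} if $dF$ is injective there, and \textit{critical} otherwise. The hyperplane $g_i=0$ is the $i$th \textit{wall}.

Let $\Theta$ be the set of real $\theta$ with all $g_i\ge0$. For a set $A$ of nodes, let $\Theta_A$ be the face of $\Theta$ on which $g_i>0$ exactly for $i\in A$. The map $F$ is proper on $\Theta$, because
\begin{equation}
2^{-N}\tr W^2=\sum_ig_i+\sum_ih_i^2+\sum_{ij\in G}K_{ij}^2 .\label{eq:proper}
\end{equation}

If $E(x)\ne E(y)$ for all $y\ne x$ at a point $p$, then $E(x)$ continues to a simple eigenvalue $\lambda_x(\theta)$, analytic near $(0,p)$. Let $\mathcal T$ be the set of $\theta\in\mathbb C^n$ at which all eigenvalues are simple and some vector $\xi$ satisfies $d\lambda(\xi)\in\{\pm1\}$ for every eigenvalue $\lambda$. The following two facts are proved in Appendices~\ref{app:crit} and~\ref{app:wall}.

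\begin{proposition}\label{prop:crit}
For every $A$, the critical points in the subspace $\{g_i=0\text{ for }i\notin A\}$ have codimension at least two in that subspace.
\end{proposition}

\begin{proposition}\label{prop:wall}
(a) The set $\mathcal T$ lies in the union of the walls and an algebraic set of codimension at least two.

(b) For $p$ outside a proper algebraic set, the values $E(x)$ are distinct and the following holds. Let $\sigma:\{\pm1\}^N\to\{\pm1\}$. Suppose that at each real point of the $i$th wall near $(0,p)$, some $\xi$ has $d\lambda_x(\xi)=\sigma(x)$ for all $x$. Then $\sigma=x_i$ or $\sigma=-x_i$.
\end{proposition}

Primes will denote the second network. It has the same $N$, since it has the same number of rates.

A \textit{match} is a pair of regular points $\theta\in\Theta$, $\theta'\in\Theta'$ for which there is an analytic diffeomorphism $\phi$ between neighborhoods in $\mathbb R^n$ with
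\[
\phi(\theta)=\theta',\qquad F'\circ\phi=F .
\]
The germ of $\phi$ is unique, since $F'$ is injective near $\theta'$. The match is \textit{trivial} if $\phi$ is given by a relabeling and exchanges of states. We show that our two networks form a match, and that every match is trivial.

\textit{Step 1: the two networks form a match.} The critical set is a proper algebraic set defined over $\mathbb Q$, so the generic point $\theta$ is regular. Some $n$ components of $F$ therefore have nonzero Jacobian, and $w=F(\theta)$ has transcendence degree $n$. But $w=F'(\theta')$, and $\theta'$ has $n'\le n$ coordinates. Hence $n'=n$, and $\theta'$ is also generic and regular.

Every rational polynomial that vanishes at $w$ now vanishes on the images of both $F$ and $F'$. The differentials of these polynomials at $w$ have rank $2^N-n$, because a variety is smooth at its generic point. So $F$ and $F'$ map real neighborhoods of $\theta$ and $\theta'$ into the same $n$-dimensional analytic manifold. Both are local diffeomorphisms onto it, and we take $\phi=F'^{-1}\circ F$.

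\textit{Step 2: nontrivial matches persist.} Let $(\theta,\theta')$ be any nontrivial match. If $\eta\in\Theta$ is near $\theta$ and $\phi(\eta)\in\Theta'$, then $(\eta,\phi(\eta))$ is a match. It is nontrivial by the identity theorem.

Next, let nontrivial matches $(\theta_k,\theta_k')$ converge to a pair of regular points $(\theta,\theta')$. The map $F'$ embeds a neighborhood of $\theta'$ as the common zero set of some analytic functions near $F(\theta)$. Composed with $F$, these functions vanish near $\theta_k$ for large $k$. They therefore vanish on a fixed ball around $\theta$. On that ball $\phi=F'^{-1}\circ F$ is defined, and it is a local diffeomorphism at $\theta$. It agrees near $\theta_k$ with the map of the $k$th match. So the limit is a nontrivial match.

\textit{Step 3: a match carries walls to walls.} Suppose $\theta'$ lies on the wall $g_j'=0$. On this wall $W'$ is block diagonal in $x_j$, and varying $h_j'$ moves every eigenvalue with velocity $\pm1$. The eigenvalues are simple on a dense part of the wall, since they are simple at some points with $g'=0$. Pulling back $\partial/\partial h_j'$ by $\phi$ shows that a dense part of the real hypersurface $\Sigma=\phi^{-1}\{g_j'=0\}$ lies in $\mathcal T$.

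By Proposition~\ref{prop:wall}(a), $\prod_ig_i$ vanishes on $\Sigma$. Near $\theta$, $\Sigma$ is a connected analytic hypersurface, so it coincides with one wall. The same argument applies to $\phi^{-1}$. Thus $\phi$ pairs the walls through $\theta$ with the walls through $\theta'$. If $\theta\in\Theta_A$ and $\theta'\in\Theta'_{A'}$, it follows that $|A|=|A'|$ and that $\phi$ maps $\Theta_A$ locally onto $\Theta'_{A'}$.

\textit{Step 4: freezing one more node.} Suppose nontrivial matches exist, and choose one with $|A|$ as small as possible. We claim that $A$ is empty.

If not, let $m=\dim\Theta_A=\dim\Theta'_{A'}$. Call a point of $\overline{\Theta_A}$ \textit{bad} if it is critical, or if it has the same image as a critical point of $\overline{\Theta'_{A'}}$. The map $F$ has finite fibers on its regular set. By Proposition~\ref{prop:crit}, the bad points thus form a semialgebraic set of dimension at most $m-2$.

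Pick $i\in A$. The face $\Theta_{A\setminus\{i\}}$ has dimension $m-1$, so it contains a point $\theta_1$ that is not bad. The lines joining $\theta_1$ to bad points fill a set of dimension at most $m-1$. By Steps 2 and 3, we may therefore move $\theta$ slightly within $\Theta_A$ so that the segment $\theta_t=(1-t)\theta+t\theta_1$ has no bad point.

Consider the set of $t\in[0,1]$ for which $\theta_t$ has a nontrivial match in $\overline{\Theta'_{A'}}$. It contains $0$. It is closed: the partners are bounded by Eq.~\ref{eq:proper}, any limit of them is regular because $\theta_t$ is not bad, and Step 2 applies. It also contains a neighborhood of each of its points $t<1$. Indeed, by Step 3 the partner then lies in $\Theta'_{A'}$ itself, and $\phi$ keeps nearby points of the segment in that face.

So the set contains $1$. This contradicts the choice of $A$.

\textit{Step 5: all nodes frozen.} We now have a nontrivial match with $g=g'=0$. Relabel the second network so that $\phi$ takes the $i$th wall to the $i$th wall. Move $p$ slightly, so that Proposition~\ref{prop:wall}(b) applies and $K_{ij}\ne0$ on every link.

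There is a bijection $x\mapsto x'$ of the cube with $E'(x')=E(x)$, and then $\lambda'_{x'}\circ\phi=\lambda_x$. On the $i$th wall, the pullback of $\partial/\partial h_i'$ moves $\lambda_x$ with velocity $x_i'$. By Proposition~\ref{prop:wall}(b), $x_i'=\pm x_i$, with a sign that depends only on $i$.

After exchanges of states we have $x'=x$, so $E'=E$. Hence $G\subseteq G'$, and $G=G'$ because $n=n'$. Now $F'=F$ and $\theta'=\theta$, so $\phi$ is the identity. The match was trivial, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:signal}}

Order the nodes so that each node after the first has an earlier neighbor, and put $r_k=(\gamma_k^2+h_k^2)^{1/2}$. Let $U$ be the set of parameters with
\[
r_k>2\sum_{j<k}r_j\quad(k\ge2),\qquad\sum_{ij\in G}|K_{ij}|<r_1 .
\]
It is open, connected and invariant under exchanges of states. At $K=0$ the eigenvalues $\sum_k\pm r_k$ are at least $2r_1$ apart, so the spectrum is simple throughout $U$. Subscripts $ab$ will denote matrix elements in the ordered eigenbasis.

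We first find a point of $U$ at which every $(Z_i)_{ab}$ is nonzero. We add the nodes one at a time, each with $h_k\ne0$ and one weak link to an earlier neighbor. The remaining couplings are set to zero. A single node has the required property, since the elements of $Z$ are $\pm h/r$ and $\pm\gamma/r$. From the second node on, we also keep $\tr W^3\ne0$. On a tree this trace is a positive multiple of $\sum h_ih_jK_{ij}$, so it suffices that the later links be weak enough.

Join two systems, with eigenvalues $\lambda_a$ and $\mu_u$ and distinct sums $\lambda_a+\mu_u$, by a term $\epsilon B\otimes B'$. Let $D$ be an operator of the first system. Its element between the perturbed states $(a,u)$ and $(b,v)$ is $D_{ab}+O(\epsilon)$ if $u=v$. If $u\ne v$, first-order perturbation theory gives $\epsilon B'_{uv}R_{ab}(\mu_u-\mu_v)+O(\epsilon^2)$, where
\[
R_{ab}(z)=\sum_c\frac{D_{ac}B_{cb}}{\lambda_b-\lambda_c-z}+\sum_c\frac{B_{ac}D_{cb}}{\lambda_a-\lambda_c+z}.
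\]
We use this with $B$, $B'$ and $D$ among the $Z_i$, and with the old network and the new node in both roles.

If the first system is a single node, $R_{ab}(z)$ is, up to sign,
\[
\frac{4\gamma^2}{r(4r^2-z^2)}\quad(a=b),\qquad\frac{4\gamma h}{rz(2r\pm z)}\quad(a\ne b).
\]
These never vanish. If it is an old network of two or more nodes, all numerators in $R_{ab}$ are nonzero. The two sums can then cancel identically only if they have the same poles. That would make the spectrum symmetric about a point, which is impossible when $\tr W=0$ and $\tr W^3\ne0$. So we can take $r_k$ large with every $R_{ab}(\pm2r_k)\ne0$, and then take $\epsilon\ne0$ small. This completes the induction.

Now choose $i$ with $c_i\ne0$. Exchanging the states of node $i$ preserves $U$ and replaces $S$ by $S-2c_iZ_i$. If $S_{ab}$ vanished throughout $U$, then so would $(Z_i)_{ab}$. Hence none of the analytic functions $S_{ab}^2$ vanishes identically on $U$, and neither does their product over $a\ne b$.

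We have $S_{ab}^2=\tr(P_aSP_bS)$, where $P_a=\prod_{c\ne a}(W-\lambda_c)/(\lambda_a-\lambda_c)$. The product is symmetric in the eigenvalues. Multiplied by a power of the discriminant, it is therefore a polynomial in the parameters with rational coefficients. Neither this polynomial nor the discriminant is zero, so neither vanishes at a generic point. This proves (a).

For (b), the difference of the two autocorrelations at $\tau=k\delta$ is a combination of fewer than $2^{N+1}$ sequences $\rho^k$ with distinct $\rho\in(0,1)$. By the Vandermonde determinant, all of its coefficients vanish. So the second network has all $2^N-1$ rates of the first. Since it has at most $N$ nodes, it has no others, and Theorem~\ref{thm:rates} applies. \qed

\onecolumngrid
\appendix

\section{The limit of slow switching}\label{app:slow}

Here we study the eigenvalues near $g=0$. All parameters are complex. Let $f_i(x)=h_i+\sum_jK_{ij}x_j$ be the local field at node $i$, so that flipping $x_i$ lowers $E$ by $2x_if_i(x)$. If $E(x)$ is a simple eigenvalue at $g=0$, second-order perturbation theory in $\gamma$ gives
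\begin{equation}
\lambda_x=E(x)+\sum_ig_i\,\frac{x_i}{2f_i(x)}+O(|g|^2).\label{eq:slow}
\end{equation}

Let $Y$ be either the whole space of $p$ or an irreducible hypersurface in it. A statement holds for \textit{general} $p\in Y$ if it holds outside a proper algebraic subset of $Y$. Let $\Omega$ be the set of states $x$ such that no difference $E(x)-E(y)$, $y\ne x$, vanishes identically on $Y$. For general $p\in Y$, Eq.~\ref{eq:slow} holds at all $x\in\Omega$.

The set $\Omega$ is the whole cube unless $Y$ is a hyperplane $E(x)=E(y)$. In that case, let $D$ be the set of nodes where $x$ and $y$ differ. Then
\[
E(x)-E(y)=2\sum_{i\in D}h_ix_i+2\sum_{i\in D,\ j\notin D,\ ij\in G}K_{ij}x_ix_j .
\]
The hyperplane determines $D$, the values of $x$ on $D$ up to a common sign, and the values of $x$ on the outside neighbors of $D$. So the states outside $\Omega$ show one of two patterns on a set of at least nine nodes. This has two consequences.
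\begin{enumerate}
\item[(i)] For any node $j$, we can fix two coordinates other than $x_j$ so that the resulting subcube lies in $\Omega$.
\item[(ii)] A polynomial in $x$ of degree at most five that vanishes on $\Omega$ vanishes on the cube. Indeed, $\Omega$ omits at most a fraction $2^{-8}$ of the cube, while a nonzero multilinear polynomial of degree $k$ is nonzero on at least a fraction $2^{-k}$.
\end{enumerate}

Let $\mathcal E$ be the span of the functions $x_i$ and $x_ix_j$ ($ij\in G$). Let $\mathcal L_p$ be the span of $\mathcal E$ and the $N$ functions $x_j/f_j$, all restricted to $\Omega$.

\begin{lemma}\label{lem:indep}
Fix a function $\sigma$ on $\Omega$ and, for each node $i$, a nonzero affine function $q_i$ of the states of its neighbors. These do not depend on $p$. Put $u_i=x_iq_i/f_i^2$. For general $p\in Y$:

(a) If $\sum_jb_jx_j/f_j\in\mathcal E+\mathbb C\sigma$ on $\Omega$, then every $b_j$ is zero.

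(b) No $u_i$ lies in $\mathcal L_p$.

(c) If $Y$ is the whole space and $i\ne l$, then $u_i$ and $u_l$ are linearly independent modulo $\mathcal L_p$.
\end{lemma}

\begin{proof}
Fix a node $j$, of degree $d\ge8$. Let $u$ be either $\sigma$ or some $u_i$ with $i\ne j$. We first show that, for general $p\in Y$,
\begin{equation}
x_j/f_j\notin\mathcal E+\mathbb Cu+\operatorname{span}\{x_m/f_m:m\ne j\}\quad\text{on }\Omega .\label{eq:pivot}
\end{equation}
If not, then by constructibility membership holds on a dense Zariski-open set $Y^\circ\subseteq Y$. We shrink $Y^\circ$ so that every $f_m$ is nonzero on $\Omega$.

Choose a subcube of $\Omega$ whose free coordinates are $x_j$, the state $x_k$ of one neighbor of $j$, and the states $z\in\{\pm1\}^{d-3}$ of $d-3$ further neighbors. This is possible by (i). We can also arrange that the $2^{d-3}$ numbers $a(z)=\sum_{m\ne k}K_{jm}x_m$ are distinct for general $p\in Y$. They can fail to be distinct only if the equation of $Y$ is a linear form in the couplings from $j$ to the nodes of $z$. Such an equation involves no field, so $\Omega$ is then the whole cube, and we choose $z$ to omit a neighbor whose coupling appears in the equation. Shrink $Y^\circ$ so that the $a(z)$ are distinct on it.

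For a function $w$ on this subcube, put $(\Lambda w)(z)=\frac12\sum_{x_j,x_k}x_jw(x)$. Then
\begin{equation}
\Lambda(x_j/f_j)=\frac1{\alpha+a(z)}+\frac1{\beta+a(z)},\qquad\alpha=h_j+K_{jk},\quad\beta=h_j-K_{jk}.\label{eq:cauchy}
\end{equation}
Start at a point of $Y^\circ$, and vary only $h_j$ and $K_{jk}$. This changes only $f_j$ and $f_k$. The map $\Lambda$ kills $x_k/f_k$ and $u_k$, which are odd in $x_k$. It kills $x_m/f_m$ when $m\ne j$ is not a neighbor of $j$, since that function does not depend on $x_j$. It sends $\mathcal E$ into the affine functions of $z$, a space of dimension $d-2$. The images of $u$ and of $x_m/f_m$, for the $d-1$ neighbors $m\ne k$, do not change. So while $p$ stays in $Y^\circ$, the function in Eq.~\ref{eq:cauchy} stays in a fixed space of dimension at most $2d-2$.

A polynomial in two complex variables has no isolated zeros, so infinitely many pairs $(\alpha,\beta)$ give points of $Y^\circ$. Choose $2^{d-4}$ of them in succession, each containing a number that occurs in no earlier pair. At most $2^{d-3}$ distinct numbers $t$ occur in all. By the Cauchy determinant, the corresponding functions $1/(t+a(z))$ are linearly independent. Our $2^{d-4}$ functions of the form of Eq.~\ref{eq:cauchy} are then independent too, since each involves a new $t$. But $2^{d-4}>2d-2$ for $d\ge8$. This contradiction proves Eq.~\ref{eq:pivot}, and taking $u=\sigma$ proves (a).

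For (b), suppose $u_i\in\mathcal L_p$. By Eq.~\ref{eq:pivot}, no $x_j/f_j$ with $j\ne i$ appears in the relation. So $u_i+bx_i/f_i=Q$ on $\Omega$, for some number $b$ and some $Q\in\mathcal E$. By (ii), $q_i+bf_i=x_iQf_i^2$ on the whole cube. The part even in $x_i$ reads
\[
q_i+bf_i=\ell f_i^2 ,
\]
where $\ell=\ell_0+\sum_m\ell_mx_m$ is the coefficient of $x_i$ in $Q$. The left side is affine. So the cubic terms on the right vanish:
\[
\ell_jK_{ik}K_{im}+\ell_kK_{ij}K_{im}+\ell_mK_{ij}K_{ik}=0
\]
for all distinct neighbors $j,k,m$ of $i$. For general $p\in Y$, at least seven of the $K_{im}$ are nonzero. Among those neighbors every three ratios $\ell_m/K_{im}$ sum to zero, so all of the ratios vanish. The same equation then gives $\ell_m=0$ for a neighbor with $K_{im}=0$, and the quadratic terms give $\ell_0=0$. Thus $f_i$ is proportional to the fixed function $q_i$. This confines $p$ to a subspace of codimension at least eight, so it fails for general $p\in Y$.

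For (c), suppose the functions are dependent for general $p$. Clearing denominators gives an identity
\[
e_iu_i+e_lu_l+\sum_jb_jx_j/f_j+Q=0,\qquad Q\in\mathcal E,
\]
whose coefficients are polynomials in $p$, not all zero, with no common factor. Suppose $e_l$ vanishes on an irreducible hypersurface. Apply (b), (a) and (ii), in that order, to this hypersurface. They show that $e_i$, every $b_j$ and $Q$ vanish on it too, which gives a common factor. So $e_l$ is a nonzero constant, and likewise $e_i$. The part of the identity that is homogeneous of degree $-2$ in $p$ is then $e_iu_i+e_lu_l=0$. This is impossible, since $u_i$ depends on $h_i$ and $u_l$ does not.
\end{proof}

\section{Critical points are rare}\label{app:crit}

Here we prove Proposition~\ref{prop:crit}. Take $Y$ and $\Omega$ as above, and a general $p\in Y$. For $\theta$ near $(0,p)$, define
\[
J(\theta):\mathbb C^n\to\mathbb C^\Omega,\qquad J(\theta)\xi=\big(d\lambda_x(\xi)\big)_{x\in\Omega}.
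\]
Write $\xi=(b,Q)$, where $b$ is the change in $g$ and $Q\in\mathcal E$ is the change in $E$. By Eq.~\ref{eq:slow},
\begin{equation}
J(0,p)\xi=Q+\sum_jb_j\,\frac{x_j}{2f_j}.\label{eq:J}
\end{equation}
This map is injective, by Lemma~\ref{lem:indep}(a) and (ii). A vector in the kernel of $dF$ moves no simple eigenvalue to first order, so $(0,p)$ is regular. Since $Y$ was arbitrary, the critical points in $\{g=0\}$ have dimension at most $n-N-2$.

The scaling $(g,p)\mapsto(t^2g,tp)$, $t\ne0$, multiplies all eigenvalues by $t$ and preserves the critical set. Let $V$ be an irreducible component of the set of critical points in $\{g_i=0\text{ for }i\notin A\}$. It is closed and invariant under scaling, so it contains the origin. Imposing the $|A|$ equations $g_i=0$, $i\in A$, therefore leaves a set of dimension at least $\dim V-|A|$. Hence $\dim V\le n-N+|A|-2$, as claimed. \qed

\section{Recognizing a frozen node}\label{app:wall}

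Here we prove Proposition~\ref{prop:wall}.

\subsection{Near the limit of slow switching}

Take $Y$, $\Omega$, a general $p\in Y$ and $\theta_0=(0,p)$. For $\sigma:\Omega\to\{\pm1\}$, let $T_\sigma$ be the set of $\theta$ near $\theta_0$ at which $\sigma$ lies in the range of $J(\theta)$. Since $J$ is injective, its range is the kernel of an analytic family of matrices $\Pi(\theta)$. So $T_\sigma$ is a closed analytic set. There are finitely many $\sigma$, and we take $p$ general enough for all of the uses of Lemma~\ref{lem:indep} below.

\begin{lemma}\label{lem:local}
Suppose $T_\sigma$ contains $\theta_0$ and has codimension at most one there. Then, near $\theta_0$, it is a smooth hypersurface containing $\{g=0\}$. If $Y$ is the whole space, then for some $i$ it is the $i$th wall, and $\sigma=\pm x_i$.
\end{lemma}

\begin{proof}
By Eq.~\ref{eq:J} and Lemma~\ref{lem:indep}(a), $\sigma$ is the restriction of some $Q\in\mathcal E$. By (ii), $Q$ is determined by $\sigma$. Let $I$ be the nonempty set of nodes that appear in $Q$. For $i\in I$, let $q_i\ne0$ be the coefficient of $x_i$ in $Q$.

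Put $\xi=(0,Q)$. If $g_i=0$ for all $i\in I$, then $W$ is block diagonal in the states of those nodes, and $Q$ is constant on each block. Moving along $\xi$ shifts each block rigidly, so $J(\theta)\xi=\sigma$. It follows that
\[
J(\theta)\xi-\sigma=\sum_{i\in I}g_iO_i(\theta)
\]
for some analytic vectors $O_i$. Differentiating Eq.~\ref{eq:slow} along $\xi$ gives $O_i(\theta_0)=-x_iq_i/(2f_i^2)=-u_i/2$. Thus $T_\sigma$ is given by the equations
\begin{equation}
\sum_{i\in I}g_i\,\Pi(\theta)O_i(\theta)=0.\label{eq:T}
\end{equation}
The kernel of $\Pi(\theta_0)$ is $\mathcal L_p$, so $\Pi O_i\ne0$ at $\theta_0$ by Lemma~\ref{lem:indep}(b). One component of Eq.~\ref{eq:T} therefore defines a smooth hypersurface that contains $T_\sigma$. Since $T_\sigma$ has codimension at most one, the two coincide near $\theta_0$. Eq.~\ref{eq:T} plainly holds on $\{g=0\}$.

Now let $Y$ be the whole space. If $|I|\ge2$, then Lemma~\ref{lem:indep}(c) gives two components of Eq.~\ref{eq:T} with independent differentials at $\theta_0$, which is impossible in codimension one. So $I=\{i\}$. Then $Q$ is a multiple of $x_i$, so $\sigma=\pm x_i$, and Eq.~\ref{eq:T} reduces to $g_i=0$.
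\end{proof}

This proves Proposition~\ref{prop:wall}(b). Indeed, if the analytic set $T_\sigma$ contains the real points of the $i$th wall near $\theta_0$, it contains the complex ones. Lemma~\ref{lem:local} then applies with $Y$ the whole space, and the wall it produces must be the $i$th.

\subsection{At arbitrary switching rates}

The set $\mathcal T$ is constructible, and it is invariant under the scaling of Appendix~\ref{app:crit}. Let $V$ be an irreducible component of its closure, of codimension at most one. We must show that $V$ is a wall.

By scaling, $V$ contains the origin. So $V\cap\{g=0\}$ has an irreducible component $Y$ of codimension at most one in the space of $p$. Take a general $p\in Y$. Near $\theta_0=(0,p)$, the set $\mathcal T$ lies in the finite union of the closed sets $T_\sigma$, and hence so does $V$. Some local irreducible branch of $V$ at $\theta_0$ therefore lies in a single $T_\sigma$. By Lemma~\ref{lem:local}, this branch equals $T_\sigma$ and contains $\{g=0\}$ near $\theta_0$.

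Since $V$ is algebraic, it then contains all of $\{g=0\}$. So $Y$ was the whole space, and the second part of Lemma~\ref{lem:local} shows that the branch is a wall. As $V$ is irreducible, $V$ is that wall. This proves Proposition~\ref{prop:wall}(a). \qed

\end{document}
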